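# No Fixed Precision Beats One Bit: Optimality of Binarized CP Decomposition for Knowledge Graph Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Binarized CP decomposition (B-CP) compresses knowledge graph embeddings by replacing each 32-bit parameter with one bit. We ask how much approximation power the discarded bits carry. For a typical graph with $N_e$ entities and $N_r$ relations, where $1\ll N_r\ll N_e$, we show that asymptotically they carry none. In every fixed number format, a CP model of dimension $\alpha N_eN_r$, $0<\alpha\le1$, has mean squared error at least $(1-\alpha)/4-o(1)$, and B-CP attains this value. In contrast, CP with real parameters has zero error for every $\alpha>1/2$. The lower bound also holds for SimplE, ComplEx and DistMult. It follows from a structure theorem stating that a fixed-precision bilinear model with bounded scores is essentially linear in half of its parameters.

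## 1. Introduction

A knowledge graph records facts as triples $(e_i,e_j,r_k)$, such as (Kyoto, Japan, locatedIn). CP decomposition gives each subject, object and relation a $D$-dimensional vector and scores a triple by the trilinear product of its three vectors. Storing these vectors is expensive. Kishimoto et al. [1] therefore introduced B-CP, whose parameters all lie in $\{+\Delta,-\Delta\}$. They found that it matches 32-bit CP on benchmarks. They also proved that, with $\Delta=1/2$ and $D=8N_eN_r$, it reconstructs every graph with $N_e$ entities and $N_r$ relations.

The theory of CP usually treats the parameters as real numbers. However, the model that B-CP replaces is 32-bit CP, whose parameters also come from a finite set. This suggests a question:

> At the same dimension, how much better can 32-bit CP approximate a knowledge graph than B-CP?

One might expect a substantial gain. Real CP reconstructs every graph at about $N_eN_r/2$ dimensions [5], half of what is needed to store the tensor fiber by fiber. Counting bits does not prevent 32-bit CP from doing the same, since it only forces about $N_eN_r/64$ dimensions.

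In this paper, we prove that the gain tends to zero, and that the same is true of every other fixed number format. We determine the optimal trade-off between dimension and squared error, and show that B-CP attains it. Table 1 summarizes the results.

**Table 1.** CP on almost all graphs, for $1\ll N_r\ll N_e$. Lower-order terms are omitted.

| Parameters | Error at $D=\alpha N_eN_r$ | $D$ for vanishing error |
|---|---|---|
| Real numbers [5] | $0$ for $\alpha>1/2$ | $\le N_eN_r/2$ |
| $b$ bits, by counting | | $\ge N_eN_r/(2b)$ |
| **Any fixed format (Theorem 1)** | $\ge(1-\alpha)/4$ | $\ge N_eN_r$ |
| **B-CP (Theorem 2)** | $\le(1-\alpha)/4$ | $\le N_eN_r$ |

The reason is arithmetic. Scores that lie on a fixed grid and stay close to $\{0,1\}$ have bounded entropy. We show that, modulo a large prime, this confines the entity vectors to cosets of a subspace on which almost all of the bilinear interaction vanishes. The subspace and the cosets take negligible information to describe. Once they are known, the scores are essentially affine functions of half of the entity parameters.

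The results concern squared error, with scores computed exactly from the stored parameters. They do not cover ranking metrics, or scale factors that shrink as the graph grows. They are also asymptotic, and the constants are far too large to predict behavior on benchmarks.

## 2. Related Work

### 2.1. Expressiveness of Knowledge Graph Embeddings

Dimension $N_eN_r$ suffices for SimplE [2] and ComplEx [4] to express every graph, whereas DistMult [3] expresses only symmetric relations. Rank-based limitations of such models are studied in [9].

Extending work of Atkinson and Stephens [6], Sumi et al. [5, Theorem 3.4] showed that every real $N_e\times N_e\times N_r$ tensor has rank at most $N_e(N_r+2)/2$. Buczyński and Michałek [7] recently showed that the maximal rank of $n\times n\times n$ tensors is $n^2/3+O(n^{3/2})$. Sign-pattern counting gives lower bounds of the right order, with a small constant [8]. In our regime, no bound that also holds for real parameters can exceed $(1/2+o(1))N_eN_r$.

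### 2.2. Decompositions with Restricted Coefficients

Hambardzumyan et al. [11] bound the length of signed decompositions into Boolean rectangles in terms of real rank. Liu [10] studies the precision of the products in bilinear algorithms of fixed size with exact coefficients. Here the coefficient format is fixed and the size grows.

Rao and Yehudayoff [12] showed that inner products are anti-concentrated on $\mathcal A\times\mathcal B$ whenever $\mathcal A,\mathcal B\subseteq\{\pm1\}^D$ and $|\mathcal A||\mathcal B|\ge2^{1.01D}$. This is the closest precedent for our factor of one half. It bounds a number of bits, so an argument of that kind loses a factor $b$ for $b$-bit parameters. We know of no earlier result that determines the optimal dimension for general fixed formats.

### 2.3. Bilinear Maps on Weak Random Sources

Our proof uses several known ideas. Lemma A.1(c) is a subspace version of the density-restoring partition of Göös et al. [17]. Lemma A.2 is a form of approximate duality [15], proved by the flattening method of Bourgain and Gamburd [16]. The first step of Lemma A.4 is the pinning argument of Montanari [18] and Raghavendra and Tan [19]. A regularity lemma for bilinear maps on independent sources over $\mathbb F_2$ appears in [20, Theorem 6.2]. Our Lemma A.3 is related, but it treats dependent inputs and produces subspaces of the input space.

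## 3. Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$, $\otimes$ for the outer product and $\|\cdot\|$ for the Euclidean norm. Logarithms are to base 2. Entropy and mutual information are denoted by $H$ and $I$. We use the following known facts.

**(F1)** For each prime $p$ there is $C_0$ with the following property. Let $\mu$ be a symmetric probability measure on $\mathbb F_p^\rho$, let $K\ge2$, and suppose that $\|\mu*\mu\|\ge\|\mu\|/K$. Then some coset of a subspace $U$ with $|U|\le K^{C_0}/\|\mu\|^2$ has mass at least $K^{-C_0}$.

This combines two theorems. The weighted Balog–Szemerédi–Gowers theorem [14, Chapter 4] gives a set $S$ with $|S+S|\le K^{O(1)}|S|$ and $|S|\le K^{O(1)}/\|\mu\|^2$, one of whose translates has mass at least $K^{-O(1)}$. By the polynomial Freiman–Ruzsa theorem [13, Theorem 1.1], $S$ is covered by $K^{O(p^3)}$ cosets of a subspace of size at most $|S|$.

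**(F2)** (Marton [21].) A random $X\in\{0,1\}^M$ can be coupled with a uniform $X'\in\{0,1\}^M$ so that
$$\mathbb E\|X-X'\|^2\le\sqrt{\tfrac{\ln2}{2}\,M\,(M-H(X))}.$$

**(F3)** A random vector in $\mathbb Z^M$ whose coordinates have average variance at most $v$ has entropy at most $\frac M2\log(2\pi\mathrm e(v+\frac1{12}))$. A positive integer random variable $J$ has $H(J)\le\log(\mathrm e\,\mathbb EJ)$. The entropy of $\mathrm{Bin}(t,\frac12)$ is at least $\frac12\log t$, and equals $\frac12\log(\pi\mathrm et/2)+o(1)$.

## 4. Fixed-Precision Models for Knowledge Graphs

### 4.1. Score Functions

We identify a knowledge graph with its tensor $\mathcal X\in\{0,1\}^{N_e\times N_e\times N_r}$, which has $M=N_e^2N_r$ entries. Each entity has a vector $z_i$ consisting of $D$ blocks $z_{id}$ of length $\ell$. The score tensor $\Theta$ has entries
$$\theta_{ijk}=\sum_{d\in[D]}z_{id}^{\mathrm T}R_{kd}\,z_{jd}.\tag{1}$$
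Each $R_{kd}$ has the form shown in Table 2, with its own parameters $c,c'$. For CP we have $z_{id}=(a_{id},b_{id})$, so (1) is the usual $\sum_da_{id}b_{jd}c_{kd}$. The factor $1/2$ in the score of SimplE is absorbed into $c$ and $c'$.

**Table 2.** The four models. The last column is used in Lemma A.5.

| Model | $\ell$ | $R$ | $\det(R+xR^{\mathrm T})$ |
|---|---|---|---|
| CP | 2 | $\begin{pmatrix}0&c\\0&0\end{pmatrix}$ | $-xc^2$ |
| SimplE | 2 | $\begin{pmatrix}0&c\\c'&0\end{pmatrix}$ | $-(c+xc')(c'+xc)$ |
| ComplEx | 2 | $\begin{pmatrix}c&c'\\-c'&c\end{pmatrix}$ | $(1+x)^2c^2+(1-x)^2c'^2$ |
| DistMult | 1 | $(c)$ | $(1+x)c$ |

### 4.2. Number Formats and Approximation Error

A *format* is a finite set $Q\subset\mathbb Q$. Examples are the 8-bit integers and the finite 32-bit or 64-bit floating-point numbers. Codebooks and per-row scale factors stored in such numbers are also covered, by enlarging $Q$. For a given model, let
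$$\operatorname{err}_Q(\mathcal X,D)=\min\frac{\|\mathcal X-\Theta\|^2}{M},$$
where the minimum is over all dimensions up to $D$ and all parameter values in $Q$. B-CP with $\Delta=1/2$ is CP with $Q=\{\pm1/2\}$.

"Almost all $\mathcal X$" means a $1-o(1)$ fraction of the $2^M$ Boolean tensors.

## 5. Main Results

### 5.1. A Lower Bound for Every Format

**Theorem 1.** For every format $Q$ and every $\varepsilon>0$, there is $\eta>0$ with the following property. Let $N_r\le\eta N_e$, and take any model in Table 2 and any $D$. Then all but a $2^{-\eta M}$ fraction of Boolean tensors $\mathcal X$ satisfy
$$\operatorname{err}_Q(\mathcal X,D)\ge\frac14\left(1-\frac{\ell D}{2N_eN_r}\right)-\varepsilon.\tag{2}$$

*Proof.* See Appendix A. ∎

The format affects only how large $N_e/N_r$ must be. It does not appear on the right-hand side of (2).

### 5.2. Optimality of B-CP

**Theorem 2.** Let $N_e,N_r\to\infty$ and $D/(N_eN_r)\to\alpha\in(0,1]$. For CP and almost all $\mathcal X$,
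$$\operatorname{err}_{\{\pm1/2\}}(\mathcal X,D)\le\frac{1-\alpha}4+o(1).$$

*Proof.* See Appendix B. ∎

**Corollary 1.** Fix a format $Q$ and let $N_r=o(N_e)$.

(a) Under the hypotheses of Theorem 2, the optimal error of B-CP with $\Delta=1/2$ is $(1-\alpha)/4+o(1)$ for almost all $\mathcal X$. No model in Table 2 over $Q$ of the same dimension improves on it by more than $o(1)$.

(b) If CP, SimplE or ComplEx over $Q$ reconstructs every Boolean tensor exactly, then $D\ge(1-o(1))N_eN_r$. For CP with $0,1\in Q$, this is asymptotically tight.

*Proof.* Part (a) combines the two theorems. The bound in (b) is (2) with zero error. For tightness, use one dimension for each pair $(j,k)$, with the fiber $x_{:jk}$ and the $j$th and $k$th unit vectors as its factors. ∎

Thus, for $1\ll N_r\ll N_e$, every fixed format needs at least $2-o(1)$ times the dimension of real CP for exact reconstruction.

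## 6. Conclusion

For least-squares approximation of typical knowledge graphs with $1\ll N_r\ll N_e$, B-CP is asymptotically as accurate as any fixed-precision CP model of the same dimension. The whole loss relative to real CP is already incurred by choosing a finite format.

Two questions remain open. The first is whether (2) holds when $N_r=N_e$, which would give a factor of three between fixed-precision and real CP [7]. The second is how fast the precision must grow with $N_e$ before it begins to help.

## Appendix A. Proof of Theorem 1

We abbreviate $N=N_e$ and $m=N_r$, so that $M=N^2m$. Let $p$ be a prime, $\mathbb F=\mathbb F_p$ and $\chi(x)=\exp(2\pi\mathrm ix/p)$. For a bilinear map $T:\mathbb F^n\times\mathbb F^n\to\mathbb F^m$ and $\xi\in\mathbb F^m$, let $T_\xi$ be the bilinear form $\xi\cdot T$.

Lemmas A.1–A.4 find a subspace on which $T_\xi$ vanishes for all $\xi$ in a subspace of small codimension. Lemma A.5 deduces that the scores lie in a small affine space modulo $p$. Lemma A.6 shows that such a space is far from a random Boolean tensor.

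**Definition A.1.** A random vector $u$ over $\mathbb F$ is *$\lambda$-spread along* a subspace $V$ if it takes values in one coset of $V$ and
$$\Pr[\varphi(u)=x]\le2^{-\lambda\dim\varphi(V)}$$
for every linear map $\varphi$ and every $x$.

**Lemma A.1.** Let $\lambda\in(0,1]$.

(a) If $u$ is $\lambda$-spread along $V$, then $\varphi(u)$ is $\lambda$-spread along $\varphi(V)$ for every linear $\varphi$. If $u'$ is independent of $u$ and takes values in a coset of $V$, then $u+u'$ is $\lambda$-spread along $V$.

(b) If $u_1,u_2$ are independent and $\lambda$-spread along $V_1,V_2$, then $(u_1,u_2)$ is $\lambda$-spread along $V_1\times V_2$.

(c) For every random $u\in\mathbb F^n$ there is a function $J$ of $u$, with $H(J)\le\lambda n+2$, such that given $J=j$, the vector $u$ is $\lambda$-spread along some subspace $V_j$.

*Proof.* (a) Compose linear maps for the first claim, and condition on $u'$ for the second.

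(b) Write $\varphi(u_1,u_2)=\varphi_1(u_1)+\varphi_2(u_2)$, and let $U=\varphi_1(V_1)$. The event $\varphi(u_1,u_2)=x$ requires $\varphi_2(u_2)$ to lie in a fixed coset of $U$. This has probability at most $2^{-\lambda(\dim\varphi(V_1\times V_2)-\dim U)}$. Given $u_2$, the event has probability at most $2^{-\lambda\dim U}$.

(c) Let $S_1$ be the support of $u$. While $S_j\ne\emptyset$, choose an affine subspace $E_j$ that maximizes
$$\Pr[u\in S_j\cap E_j]\,2^{-\lambda\dim E_j}.$$
Set $J=j$ on $S_j\cap E_j$, and put $S_{j+1}=S_j\setminus E_j$.

Let $V_j$ be the direction of $E_j$. Each nonempty fiber of $\varphi$ in $E_j$ is an affine subspace of dimension $\dim E_j-\dim\varphi(V_j)$, so maximality gives spreadness. Comparing $E_j$ with $\mathbb F^n$ gives $\Pr[J=j\mid J\ge j]\ge2^{-\lambda n}$. Hence $\mathbb EJ\le2^{\lambda n}$, and (F3) applies. ∎

**Lemma A.2.** There is $C_1=C_1(p,\lambda)$ with the following property. Let $u,v$ be independent and $\lambda$-spread along $V,V'$. Let $\beta$ be a bilinear form whose restriction to $V\times V'$ has rank $\rho$. If $b=|\mathbb E\chi(\beta(u,v))|>0$, then
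$$\rho\le C_1\,(1+\log(1/b)).$$

*Proof.* We may assume $\rho\ge9C_0/\lambda$. Let $u',v'$ be independent copies of $u,v$. Two applications of Cauchy–Schwarz give
$$b^4\le\mathbb E\chi(\beta(u-u',v-v')).$$
Map $V$ and $V'$ linearly onto $\mathbb F^\rho$ so that $\beta$ becomes the dot product. Let $\mu,\nu$ be the laws of the images of $u-u'$ and $v-v'$. They are symmetric and have nonnegative Fourier transforms. By Lemma A.1(a), all their convolution powers are $\lambda$-spread along $\mathbb F^\rho$.

Put $K=2^{\lambda\rho/(9C_0)}\ge2$. We claim that any such power $\sigma$ with $\|\sigma\|^2\ge p^{-3\rho/4}$ satisfies $\|\sigma*\sigma\|<\|\sigma\|/K$. Otherwise, (F1) gives a coset of mass at least $2^{-\lambda\rho/9}$ and size at most $2^{\rho/9}p^{3\rho/4}\le p^{7\rho/8}$. Spreadness bounds its mass by $2^{-\lambda\rho/8}$, a contradiction.

Convolution with a probability measure never increases the norm. Therefore, for $s=2^{\lceil4C_0\log p/\lambda\rceil}$, both $\|\mu^{*s}\|^2$ and $\|\nu^{*s}\|^2$ are at most $p^{-3\rho/4}$.

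Let $B(\mu,\nu)=\sum_{x,y}\mu(x)\nu(y)\chi(x\cdot y)$, which equals both $\mathbb E_\nu\hat\mu$ and $\mathbb E_\mu\hat\nu$. Apply Jensen's inequality in each argument, and then Cauchy–Schwarz and Parseval:
$$b^{4s^2}\le B(\mu,\nu)^{s^2}\le B(\mu^{*s},\nu^{*s})\le p^{\rho/2}\|\mu^{*s}\|\,\|\nu^{*s}\|\le p^{-\rho/4}.$$
Hence $\rho\le16s^2\log(1/b)$. ∎

The next lemma handles all $m$ outputs together and allows dependent inputs.

**Lemma A.3.** Let $\delta\in(0,1)$, $K\ge1$ and $\delta^2\log p\ge K+3$. There is $C=C(p,\delta,K)$ with the following property. For every bilinear $T$ and all jointly distributed $u,v\in\mathbb F^n$, there is a function $\tau$ of $(u,v)$ such that:

(a) $H(\tau)\le2\delta n+Cm^2$;

(b) $\tau$ determines subspaces $W_1,W_2\subseteq\mathbb F^n$ and $\Xi\subseteq\mathbb F^m$, and the cosets $u+W_1$ and $v+W_2$;

(c) $T_\xi$ vanishes on $W_1\times W_2$ for every $\xi\in\Xi$;

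(d) $\mathbb E\operatorname{codim}\Xi\le\delta m+\big(I(u;v)+H(T(u,v))\big)/K$.

*Proof.* Apply Lemma A.1(c) with $\lambda=\delta$ to $u$ and to $v$ separately. This gives labels $J,J'$ and subspaces $V_j,V'_{j'}$. For each pair $(j,j')$, let $\tilde u,\tilde v$ be independent, with the laws of $u$ given $J=j$ and of $v$ given $J'=j'$. Let $P_{jj'}$ be the law of $T(\tilde u,\tilde v)$.

Put $Y=T(u,v)$. The quantity $I(u;v)$ is the relative entropy between the law of $(u,v)$ and the product of its marginals. Data processing under the map $(u,v)\mapsto(J,J',Y)$ gives
$$I(u;v)\ge H(J)+H(J')-H(J,J',Y)+\mathbb E\log\frac1{P_{JJ'}(Y)}\ge\mathbb E\log\frac1{P_{JJ'}(Y)}-H(Y).$$
Call $(j,j')$ *good* if $P_{jj'}(x)\ge2^{-Km}$ for some $x$. By Markov's inequality,
$$\Pr[(J,J')\text{ is not good}]\le\frac{I(u;v)+H(Y)}{Km}.\tag{A.1}$$
For a pair that is not good, set $W_1=V_j$, $W_2=V'_{j'}$ and $\Xi=\{0\}$.

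Now fix a good pair and a corresponding $x$. Let $\tilde v_1,\dots,\tilde v_m$ be independent copies of $\tilde v$. By Jensen's inequality and Fourier inversion,
$$2^{-Km^2}\le\Pr[T(\tilde u,\tilde v_s)=x\text{ for all }s]\le\mathbb E_{\xi_1,\dots,\xi_m}\Big|\mathbb E\,\chi\Big(\sum_sT_{\xi_s}(\tilde u,\tilde v_s)\Big)\Big|,$$
where the $\xi_s$ are independent and uniform in $\mathbb F^m$.

Let $k=\lceil\delta m\rceil$. There are at most $4p^{k(m-k)}$ subspaces of codimension $k$, and each contains all the $\xi_s$ with probability $p^{-km}$. So the span of the $\xi_s$ has codimension at least $k$ with probability at most $4p^{-k^2}\le2^{-Km^2-1}$. Consequently, some tuple $(\xi_s)$ spans a subspace $\Xi$ of codimension less than $\delta m$ and has inner expectation of modulus at least $2^{-Km^2-1}$.

By Lemma A.1(b), $(\tilde v_1,\dots,\tilde v_m)$ is $\delta$-spread along $(V'_{j'})^m$. By Lemma A.2, the form
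$$(w,(w_1,\dots,w_m))\mapsto\sum_sT_{\xi_s}(w,w_s)$$
has rank at most $C_1(Km^2+2)$ on $V_j\times(V'_{j'})^m$. Let $W_1\subseteq V_j$ be its left kernel, and let $W_2=V'_{j'}$. Then (c) holds, and (d) follows from (A.1).

Finally, let $\tau=(J,J',u+W_1)$. This gives (b), and
$$H(\tau)\le2(\delta n+2)+C_1(Km^2+2)\log p$$
gives (a). ∎

To obtain one subspace that serves all entities, we apply Lemma A.3 to sums of entity vectors. Over a finite format, the entropy of such a sum grows only logarithmically with the number of summands.

**Lemma A.4 (structure theorem).** Let $q\ge2$, $K_0\ge1$ and $\varepsilon\in(0,1)$. For every sufficiently large prime $p$ there is $\eta>0$ with the following property.

Let $m\le\eta N$ and $n\le2Nm$, and let $T$ be bilinear. Let $z_1,\dots,z_N\in\mathbb F^n$ be exchangeable random vectors whose coordinates lie in a set of at most $q$ elements. Suppose that $H(T(z_1,z_2))\le K_0m$.

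Then there is a random variable $\Sigma$, with $H(\Sigma)\le\varepsilon M$, that determines subspaces $W\subseteq\mathbb F^n$ and $\Xi\subseteq\mathbb F^m$ and all the cosets $z_i+W$. Moreover, $T_\xi$ vanishes on $W\times W$ for every $\xi\in\Xi$, and $\mathbb E\operatorname{codim}\Xi\le\varepsilon m$.

*Proof.* Set $\delta=\varepsilon/(2\log q+13)$, and choose an integer $t$ with $q\log(t+2)\le\delta t$. Put
$$K_1=\frac{4t^2\log q}{\delta},\qquad K=\frac{K_1+t^2K_0}{\delta}.$$
None of these constants depends on $p$. Take $p$ with $\delta^2\log p\ge K+3$, and let $C$ be as in Lemma A.3. We choose $\eta$ last. Since $N\ge1/\eta$, we may assume $\delta N+2t<N$.

*Step 1: making the vectors nearly independent.* Let $h_s=H(z_{s+1}\mid z_1,\dots,z_s)$. By exchangeability, $h_s$ is nonincreasing, and $h_0\le2Nm\log q$. The sum of $h_s-h_{s+2t}$ over $0\le s\le\delta N$ is at most $2th_0$. Hence some $s\le\delta N$ satisfies
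$$h_s-h_{s+2t}\le\frac{4tm\log q}{\delta}.$$
Let $Z=(z_1,\dots,z_s)$, and call the other vectors *free*. Given $Z$, two disjoint families of $a\le t$ and $b\le t$ free vectors have mutual information
$$\sum_{c=0}^{b-1}(h_{s+c}-h_{s+a+c})\le K_1m.\tag{A.2}$$

*Step 2: choosing the sums.* Let $g_r$ be the entropy, given $Z$, of a sum of $r$ distinct free vectors. Each coordinate of such a sum is determined by the multiplicities of the $q$ symbols. Thus $g_{t+1}\le nq\log(t+2)\le\delta tn$, and some $r\in[t]$ satisfies
$$g_{r+1}-g_r\le\delta n.\tag{A.3}$$
Let $u=z_{s+1}+\dots+z_{s+r}$ and $v=z_{s+t+1}+\dots+z_{s+t+r}$. By (A.2), $I(u;v\mid Z)\le K_1m$. Also, $T(u,v)$ is a sum of $r^2$ terms, each distributed as $T(z_1,z_2)$. So $H(T(u,v)\mid Z)\le t^2K_0m$.

Apply Lemma A.3 conditionally on each value of $Z$. We obtain $\tau,W_1,W_2,\Xi$ with
$$H(\tau\mid Z)\le2\delta n+Cm^2,\qquad\mathbb E\operatorname{codim}\Xi\le2\delta m\le\varepsilon m.$$

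*Step 3: locating the other vectors.* Let $y=z_i$ with $i>s+2t$. Given $(Z,\tau)$, the coset $u+W_1$ is known, so $u+y$ determines $y+W_1$. Therefore
$$\begin{aligned}
g_{r+1}&\ge H(u+y\mid Z,\tau)\\
&\ge H(y+W_1\mid Z,\tau)+H(u\mid y,Z,\tau)\\
&\ge H(y+W_1\mid Z,\tau)+g_r-I(u;y\mid Z)-H(\tau\mid Z).
\end{aligned}$$
By (A.2) and (A.3),
$$H(y+W_1\mid Z,\tau)\le3\delta n+K_1m+Cm^2.$$
The same argument with $v$ gives the same bound for $y+W_2$.

*Step 4: collecting the information.* Let $W=W_1\cap W_2$. Let $\Sigma$ consist of $z_1,\dots,z_{s+2t}$, together with the cosets $z_i+W_1$ and $z_i+W_2$ for $i>s+2t$. Then $\Sigma$ determines $\tau$, $W$, $\Xi$ and every $z_i+W$, and
$$\begin{aligned}
H(\Sigma)&\le(\delta N+2t)\,n\log q+2N(3\delta n+K_1m+Cm^2)\\
&\le\delta(2\log q+12)M+\frac{4t\log q+2K_1+2Cm}{N}\,M.
\end{aligned}$$
For small $\eta$ the last fraction is at most $\delta$, so $H(\Sigma)\le\varepsilon M$. ∎

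**Lemma A.5.** Let $p$ be odd, let $n=\ell D$, and let $T$ be the map (1) over $\mathbb F$ for a model in Table 2. Suppose that $T_\xi$ vanishes on $W\times W$ for all $\xi\in\Xi$. As each $z_i$ ranges over a fixed coset of $W$, the tensor $(T(z_i,z_j))_{i,j}$ stays in an affine subspace of $\mathbb F^M$ of dimension at most
$$\frac{Nn}2\Big(1+\frac3p\Big)+N^2\operatorname{codim}\Xi.$$

*Proof.* Let $R_d(\xi)=\sum_k\xi_kR_{kd}$, which again has the form in Table 2. Call block $d$ *active* if $R_d(\xi)\ne0$ for some $\xi\in\Xi$. Let $n'$ be the number of coordinates in active blocks, and let $\overline W$ be the projection of $W$ onto these coordinates.

By Table 2, if $R\ne0$ then $\det(R+xR^{\mathrm T})$ is a nonzero polynomial in $x$ of degree at most two. So for uniform $\xi\in\Xi$ and $x\in\mathbb F$, an active block has singular $R_d(\xi)+xR_d(\xi)^{\mathrm T}$ with probability at most $3/p$. Hence, for some $\xi$ and $x$, the form
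$$T_\xi(z,z')+xT_\xi(z',z)$$
has rank at least $(1-3/p)n'$ on the active coordinates. It vanishes on $\overline W\times\overline W$, so its rank is also at most $2(n'-\dim\overline W)$. This gives $\dim\overline W\le\frac n2(1+3/p)$.

Write $z_i=z_i^0+w_i$, with $z_i^0$ fixed and $w_i\in W$. For $\xi\in\Xi$,
$$T_\xi(z_i,z_j)=T_\xi(z_i^0,z_j^0)+T_\xi(w_i,z_j^0)+T_\xi(z_i^0,w_j).$$
These values are affine functions of the projections of $w_1,\dots,w_N$ to $\overline W$. They determine the tensor up to a subspace of dimension $N^2\operatorname{codim}\Xi$. ∎

An affine space modulo $p$ need not come from a real affine space of the same dimension. The next lemma shows that, for large $p$, it nevertheless obeys almost the same distance bound as a real one.

**Lemma A.6.** Let $L$ be a positive integer and $\delta\in(0,1/2)$. The following holds for every prime $p\ge p_0(L,\delta)$ and every $M$. Let $X$ be uniform on $\{0,1\}^M$. Let $Y\in\mathbb Z^M$ be a finitely valued random vector, possibly dependent on $X$, whose reduction modulo $p$ lies in a fixed affine subspace of dimension $k$. Then
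$$\mathbb E\|X-Y/L\|^2\ge\frac{M-k}4-\delta M.$$

*Proof.* Let $G=LX-Y$, and define $\omega$ by $\mathbb E\|G\|^2=\omega L^2M/4$. We must show that $\omega\ge1-k/M-4\delta$, so we may assume $\omega\le1$.

Let $\psi$ be reduction modulo $p$, followed by the quotient by the direction of the affine subspace. Then $\psi(Y)$ is constant. Take independent copies $(X_s,G_s)$ of $(X,G)$, and an independent $S_0$ uniform on $\{0,\dots,L-1\}^M$. Put
$$S_t=S_0+L(X_1+\dots+X_t).$$
The coordinates of $S_t$ are independent. Each has variance $\frac{L^2}4(t+\frac13)-\frac1{12}$ and entropy $\log L+H(\mathrm{Bin}(t,\frac12))$. We bound the growth of $H(\psi(S_t))$ from both sides.

*Upper bound.* For $t<t'$, let $F=G_{t+1}+\dots+G_{t'}$, which is independent of $S_t$. The variables $\psi(S_{t'})$ and $\psi(S_t+F)$ differ by a constant. By data processing and (F3),
$$\begin{aligned}
H(\psi(S_{t'}))-H(\psi(S_t))&=I(F;\psi(S_t+F))\\
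&\le I(F;S_t+F)=H(S_t+F)-H(S_t)\\
&\le\frac M2\Big[\log\Big(1+\omega\frac{t'-t}t\Big)+o(1)\Big],
\end{aligned}$$
where $o(1)$ tends to zero as $t\to\infty$, uniformly in everything else.

Let $\gamma=2\delta$ and $t_j=\lceil(1+\gamma)^j\rceil$. For $j\ge j_0(\gamma)$, the increment from $t_j$ to $t_{j+1}$ is at most $\frac M2(\omega\gamma+\gamma^2)\log\mathrm e$. Thus, for $J\ge j_0$,
$$H(\psi(S_{t_J}))\le M\log\big(L(t_{j_0}+1)\big)+\frac{JM}2(\omega\gamma+\gamma^2)\log\mathrm e.$$

*Lower bound.* Take the largest $J$ with $L(t_J+1)\le p$. Then the coordinates of $S_{t_J}$ lie in $[0,p)$. Choose $M-k$ unit vectors whose images under $\psi$ are linearly independent. Given the other $k$ coordinates, $\psi(S_{t_J})$ determines these $M-k$ coordinates. Hence
$$H(\psi(S_{t_J}))\ge\frac{M-k}2\log t_J\ge\frac{J(M-k)}2\Big(\gamma-\frac{\gamma^2}2\Big)\log\mathrm e.$$

Comparing the two bounds gives
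$$\omega\ge1-\frac kM-\frac{3\gamma}2-O_{L,\gamma}(1/J).$$
Since $J\to\infty$ as $p\to\infty$, the right-hand side is at least $1-k/M-2\gamma$ for large $p$. ∎

We can now prove Theorem 1, which we restate with $\alpha=\ell D/(2Nm)$.

**Theorem A.1 (Theorem 1).** For every format $Q$ and $\varepsilon>0$ there is $\eta>0$ such that, if $m\le\eta N$, then at most $2^{(1-\eta)M}$ Boolean tensors satisfy $\operatorname{err}_Q(\mathcal X,D)<(1-\alpha)/4-\varepsilon$.

*Proof.* We may assume $\alpha<1$, so that $n=\ell D\le2Nm$. We may also assume $0,1\in Q$, so that every model can be padded to dimension exactly $D$. Let $q=|Q|$, let $L_0$ be a common denominator of $Q$, and put
$$L=L_0^3,\qquad K_0=\tfrac12\log(10\pi\mathrm eL^2).$$
Choose $\delta\in(0,1/2)$ with
$$2\delta+(2\delta)^{1/4}+(2\delta)^{1/2}<\varepsilon.\tag{A.4}$$
Fix an odd prime $p\ge3/\delta$ that is large enough for Lemma A.6 with $(L,\delta)$ and for Lemma A.4 with $(q,K_0,\delta)$. Take $\eta\le\delta/(4\log q)$ small enough for Lemma A.4.

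Suppose that more than $2^{(1-\eta)M}$ tensors have error below $(1-\alpha)/4-\varepsilon$. There are at most $q^{2mD}\le2^{\delta M}$ choices of the relation parameters. So for one choice, the family $\mathcal F$ of all tensors that can be approximated this well has $|\mathcal F|\ge2^{(1-2\delta)M}$. Fix that choice.

Choose $X$ uniformly from $\mathcal F$, together with entity vectors $z_1,\dots,z_N$ that achieve such an error. Apply a uniformly random permutation of the entities to both. The family $\mathcal F$ is invariant under these permutations. Hence $X$ remains uniform on $\mathcal F$, the $z_i$ become exchangeable, and the score tensor satisfies
$$\|X-\Theta\|^2<\Big(\frac{1-\alpha}4-\varepsilon\Big)M.\tag{A.5}$$

In particular, $\|\Theta\|^2\le9M/4$. By exchangeability, $\mathbb E\sum_k\theta_{12k}^2\le9m/2$. The tensor $L\Theta$ is integral, so (F3) gives $H((\theta_{12k})_{k\in[m]})\le K_0m$.

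Multiply all parameters by $L_0$ and reduce them modulo $p$. The resulting score tensor is $L\Theta\bmod p$, and the hypotheses of Lemma A.4 hold. By Lemmas A.4 and A.5, there is $\Sigma$ with $H(\Sigma)\le\delta M$ such that $L\Theta\bmod p$ lies in an affine subspace determined by $\Sigma$. The expected dimension of this subspace is at most
$$\alpha M(1+3/p)+\delta M\le(\alpha+2\delta)M.$$

We have $H(X\mid\Sigma)\ge(1-3\delta)M$. Apply (F2) for each value of $\Sigma$, and then Jensen's inequality. This gives $X'$, uniform on $\{0,1\}^M$ given $\Sigma$, with
$$\mathbb E\|X-X'\|^2\le\sqrt{2\delta}\,M.$$
By Lemma A.6, applied for each value of $\Sigma$ with $Y=L\Theta$,
$$\mathbb E\|X'-\Theta\|^2\ge\Big(\frac{1-\alpha}4-2\delta\Big)M.$$
On the other hand, (A.5) and the triangle inequality in $L^2$ give
$$\mathbb E\|X'-\Theta\|^2\le\Big(\frac{1-\alpha}4-\varepsilon+(2\delta)^{1/4}+(2\delta)^{1/2}\Big)M.$$
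These two bounds contradict (A.4). ∎

## Appendix B. Proof of Theorem 2

The construction stores about $D$ fibers of $\mathcal X$ and predicts $1/2$ elsewhere. Unit vectors are not available in B-CP, so we replace them by sign vectors and cancel the resulting cross terms.

*Proof.* Let $\mathcal X$ be uniformly random, and put
$$D_0=2N(m^{5/6}+2)+2m(N^{5/6}+2)+(Nm)^{5/6}+6=o(Nm).$$
Fix $S\subseteq[N]\times[m]$ of size $\min(\lfloor D-D_0\rfloor,Nm)=(\alpha+o(1))Nm$. Define $y_{jk}=2x_{:jk}-\mathbf1$ for $(j,k)\in S$, and $y_{jk}=0$ otherwise.

Let $\hat{\mathcal X}$ be the tensor with fibers $(\mathbf1+y_{jk})/2$. It equals $\mathcal X$ on the fibers in $S$ and $1/2$ elsewhere, so
$$\frac{\|\mathcal X-\hat{\mathcal X}\|^2}{M}=\frac{1-\alpha}4+o(1).\tag{B.1}$$

Let $s_j\in\{\pm1\}^N$ have its only $-1$ in position $j$, and define $t_k\in\{\pm1\}^m$ likewise. Then $\mathbf1-s_j$ and $\mathbf1-t_k$ are twice the corresponding unit vectors, and
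$$(\mathbf1-s_j)\otimes(\mathbf1-t_k)=s_j\otimes t_k+(\mathbf1-s_j)\otimes\mathbf1+\mathbf1\otimes(\mathbf1-t_k)-\mathbf1\otimes\mathbf1.$$
With $f_j=\sum_ky_{jk}$, $g_k=\sum_jy_{jk}$ and $h=\sum_{j,k}y_{jk}$, it follows that
$$\begin{aligned}
8\hat{\mathcal X}={}&4\,(\mathbf1\otimes\mathbf1\otimes\mathbf1)+\sum_{(j,k)\in S}y_{jk}\otimes s_j\otimes t_k\\
&+\sum_jf_j\otimes(\mathbf1-s_j)\otimes\mathbf1+\sum_kg_k\otimes\mathbf1\otimes(\mathbf1-t_k)-h\otimes\mathbf1\otimes\mathbf1.
\end{aligned}\tag{B.2}$$

Each of $f_j$, $g_k$ and $h$ is a sum of some number $r\le r_0$ of independent uniform sign vectors, where $r_0=m$, $N$ and $Nm$, respectively. Choose an integer $w\equiv r\pmod2$ with $r_0^{5/6}\le w<r_0^{5/6}+2$, and clip the entries of the vector to $[-w,w]$. The clipped entries have the parity of $w$, so the clipped vector is a sum of $w$ sign vectors. For an entry $\zeta$, the expected squared clipping error is at most
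$$\frac{\mathbb E\zeta^6}{w^4}\le15\,r_0^{-1/3}.$$

Substitute the clipped vectors into (B.2). The right-hand side becomes a sum of at most $|S|+D_0\le D$ outer products of sign vectors. Dividing by $8$ gives the score tensor $\Theta$ of a B-CP model with $\Delta=1/2$.

Each entry of $\Theta-\hat{\mathcal X}$ combines three clipping errors, with coefficients of modulus at most $1/4$. Hence
$$\mathbb E\|\Theta-\hat{\mathcal X}\|^2=O(m^{-1/3}+N^{-1/3})\,M=o(M).$$
By Markov's inequality, $\|\Theta-\hat{\mathcal X}\|^2=o(M)$ for almost all $\mathcal X$. The theorem follows from (B.1) and the triangle inequality. ∎
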